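# How Much Can More Data Change a Random Forest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for random forests describe how a prediction would vary if the training set were redrawn. They do not say what would happen if it were much larger. We show that this second question can be answered far beyond the available sample size, without smoothness or honesty assumptions. Suppose that the labels are bounded, that the number $d$ of features is fixed, and that the feature density lies between known positive constants $a$ and $b$. From $n$ held-out examples, we compute an upper confidence bound on the reduction in mean squared error available to any forest of axis-aligned trees trained on $N$ examples. When $N=o(n^2/\log(n)^{d-1})$, a sum of trees trained on polylogarithmically more than $N$ examples attains this bound, up to the factor $b/a$ and a vanishing error. This horizon cannot be extended. If the feature distribution is known, it may be arbitrary and the factor $b/a$ disappears, for $N=o(n^2/\log(n)^{2d})$. In contrast, for $d\ge2$, neither the error of the best single tree nor the gain available to oblique trees can be forecast at any size $N=n^\beta$ with $\beta>1$.

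## 1. Introduction

The sampling distribution of random forests [3] is now fairly well understood. Wager [18] and Wager and Athey [19] showed that subsampled honest forests are asymptotically normal, and that the infinitesimal jackknife estimates their variance. The conclusion of [18] also names a question that test-set error cannot settle: how far could the predictions move if more training data were collected?

A variance estimate cannot settle it either. A forest grown on more data has deeper trees, and these may find structure that no tree grown today can resolve. The current forest treats such structure as noise. Thus a forest can be very stable under resampling and still be far from the forest that a larger study would produce.

This paper shows that the unresolved structure can be measured long before it can be learned. Let $(X,Y)\in\mathbb R^d\times[-1,1]$, with $d$ fixed, and write
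$$\mu(x)=\mathbb E[Y\mid X=x],\qquad R(g)=\mathbb E\,(Y-g(X))^2 .$$
A *tree* is a function that is constant on the leaves of a recursive partition by axis-aligned splits. Let $\mathcal F_N$ be the set of all averages of trees that have at most $N$ leaves and take values in $[-1,1]$. Since each leaf of a fitted tree contains a training example, $\mathcal F_N$ includes every standard forest trained on at most $N$ examples, whatever its splitting rule, leaf size or resampling scheme.

Given a current forest $f$ and $n$ held-out examples, we bound the *available gain*
$$\sup_{g\in\mathcal F_N}\{R(f)-R(g)\}. \tag{1}$$
We also bound the mean squared distance from $f$ to every $g\in\mathcal F_N$ that is at least as accurate as $f$. Our main result is that, for feature densities with known positive bounds, the error in these confidence bounds vanishes when
$$N\log(n)^{d-1}/n^2\to0 .$$
When this ratio diverges, no method can distinguish pure noise from labels that a tree with $N$ leaves predicts perfectly. If the bounded density is itself known, we can go further and estimate the whole learning curve of sums of trees, up to a polylogarithmic change in $N$.

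These results concern what tree ensembles can achieve on average over test points. They do not assert that a particular greedy algorithm will realize the available gain.

### 1.1. Related Work

Central limit theorems for forests [16, 18, 19] concern the forest at the current sample size. Intervals for $\mu(x)$ additionally require smoothness and control of the leaf diameters [19]. Without such conditions, Barber [1] showed that intervals for $\mu(X)$ cannot shrink when $X$ is continuous. Lee and Barber [13] showed that they can shrink when $X$ has effective support size much smaller than $n^2$. We restrict the size of the future forest, and place no restriction on $\mu$.

It is known that testing a model can be quadratically cheaper than fitting it. Kearns and Ron [9] gave early testers for decision trees in fixed dimension. Kong and Valiant [11] estimated the error of the best linear model in $p$ dimensions from about $\sqrt p$ examples when the covariance is known. Blanc, Gupta, Lange and Tan [2] estimated the error of greedy trees from very few labels, for monotone Boolean targets with uniform features and a choice of which points to label.

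The closest work is that of Diakonikolas, Kane and Peebles [5]. They test whether a histogram density on $k$ unknown boxes equals a given density, using $\sqrt k$ samples up to logarithmic factors. We use two of their ideas: covering unknown boxes by a fixed dyadic family, and randomizing box shapes across regions to obtain a lower bound. Our problem differs because the current forest is always misspecified, so the size of its misfit must be estimated. We also determine the logarithmic factor in the horizon. Distribution-free two-sample testing over unions of boxes is studied in [4].

Our estimator is a classical quadratic $U$-statistic [12, 17], applied to a hyperbolic cross space [6]. The lower bounds use the second moment method [8] and moment matching [14].

## 2. Statistics of Future Forests

Let $f\in\mathcal F_N$ be a forest trained on other data, which we treat as fixed. We observe $n\ge3$ independent examples $(X_i,Y_i)$ and form the residuals $r_i=Y_i-f(X_i)$. We work in either of two settings.

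**(A)** The features have an unknown density $p$ on $[0,1]^d$, with known bounds $0<a\le p\le b$. We let $\nu$ be Lebesgue measure and set $L_n=\log(n)^{d-1}$.

**(B)** The distribution of $X$ is known and otherwise arbitrary. We let $\nu$ be this distribution, and set $p=a=b=1$ and $L_n=\log(n)^{2d}$.

Setting (A) is the condition on the features used in [18]. Setting (B) covers, for example, sampling from a given pool of unlabeled points. Norms and inner products refer to $\nu$. Unless stated otherwise, $C$ denotes a constant depending only on $d$, $a$ and $b$.

### 2.1. A Residual $U$-Statistic for Random Forests

Fix an accuracy parameter $t\in(0,1]$. We define a linear space $V$ of functions at resolution $M=2^m$.

In setting (A), let $M$ be the smallest power of two that is at least $N/t$. Let $V$ be spanned by the indicators of all dyadic boxes of volume $1/M$.

In setting (B), let $M$ be the smallest power of two that is at least $N\log(n)^d/t$. In each coordinate, the quantiles of orders $1/M,\dots,(M-1)/M$ and the open gaps around them divide the line into fewer than $2M$ pieces. Each gap has probability at most $1/M$. Number the pieces in order and group them into dyadic blocks. A *basic box* is a product of such blocks, and $V$ is spanned by the indicators of the basic boxes with probability at least $1/M$.

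Let $\Pi$ be the orthogonal projection onto $V$, and let $K(x,x')$ be its kernel. Our statistic is
$$\widehat\Gamma=\frac1{n(n-1)}\sum_{i\ne j}K(X_i,X_j)\,r_ir_j . \tag{2}$$
The dimension of $V$ may greatly exceed $n$, so that the projection of the residuals onto $V$ cannot be estimated. The statistic (2) estimates only its squared length.

### 2.2. Main Results

**Theorem 1.** *Suppose that (A) or (B) holds, that $n\le N\le tn^2$, and that $f\in\mathcal F_N$. For $\alpha\in(0,1)$, put*
$$\varepsilon=C\left\{t\log(e/t)^{d-1}+\sqrt{\frac{NL_n}{\alpha\,t\,n^2}}\right\}.$$
*With probability at least $1-\alpha$, every $g\in\mathcal F_N$ satisfies*
$$R(f)-R(g)\le\widehat\Gamma/a+\varepsilon, \tag{3}$$
$$\mathbb E\,(g(X)-f(X))^2\le4\widehat\Gamma/a+2\{R(g)-R(f)\}+\varepsilon . \tag{4}$$
*On the same event, an explicit sum of trees $\hat h$, with at most $CNL_n/t$ leaves in total and trained on $\lceil NL_n/t^2\rceil$ new examples, satisfies*
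$$R(f)-\mathbb E\,R(f+\hat h)\ge\widehat\Gamma/b-\varepsilon . \tag{5}$$
*The last expectation is over the new examples.*

The bounds hold simultaneously over $\mathcal F_N$. They therefore remain valid however the future forest is designed or tuned.

To read the error term, put $\delta=NL_n/n^2$ and suppose that $\delta\le1$. The choice $t=\delta^{1/3}$ gives, for fixed $\alpha$,
$$\varepsilon=O\big(\delta^{1/3}\log(e/\delta)^{d-1}\big). \tag{6}$$
For example, up to logarithmic factors, the error is $n^{-1/3}$ for a constant multiple of the present data and $n^{-1/6}$ for $N=n^{3/2}$. If $\delta\to0$, the choice $t=\max\{\delta^{1/3},1/\log n\}$ also gives $\varepsilon\to0$, and then $\hat h$ needs only $O(NL_n\log(n)^2)$ examples.

**Remark: Bias.** Suppose that some $g\in\mathcal F_N$ has $\mathbb E(g(X)-\mu(X))^2\le\omega$. Then (3) gives $\mathbb E(f(X)-\mu(X))^2\le U$, where $U=\widehat\Gamma/a+\varepsilon+\omega$. By Markov's inequality, the intervals $f(x)\pm\sqrt{U/q}$ cover $\mu(x)$ outside a set of test points of probability at most $q$. This accounts for the bias of $f$, including any bias from reusing labels to choose splits.

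Theorem 1 compares forests with sums of trees. If we use sums of trees on both sides, as in boosting, we obtain an estimate of their learning curve. Let $\mathcal R_{\rm sum}(N)$ be the infimum of $R(g)$ over sums of trees with at most $N$ leaves in total and unrestricted leaf values.

**Theorem 2.** *Suppose that $X$ has a known density on $[0,1]^d$ with $0<a\le p\le b$. For every $\eta>0$, there are a constant $k=k(\eta,d,a,b)$ and an estimated curve $\widehat{\mathcal R}$, based on $n$ examples, with the following property. With probability tending to one, uniformly over the conditional distribution of $Y$,*
$$\mathcal R_{\rm sum}\big(N\log(n)^k\big)-\eta\;\le\;\widehat{\mathcal R}(N)\;\le\;\mathcal R_{\rm sum}(N)+\eta \tag{7}$$
*for all $1\le N\le n^2/\log(n)^k$. On the same event, an explicit sum of trees trained on $\lceil N\log(n)^k\rceil$ new examples has expected risk within $\eta$ of $\widehat{\mathcal R}(N)$.*

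The two ends of (7) are close for most $N$. Indeed, $\mathcal R_{\rm sum}$ is nonincreasing with values in $[0,1]$, so
$$\int_0^\infty\{\mathcal R_{\rm sum}(e^u)-\mathcal R_{\rm sum}(e^{u+w})\}\,du\le w .$$
Taking $w=k\log\log n$ shows that $|\widehat{\mathcal R}(N)-\mathcal R_{\rm sum}(N)|\le2\eta$ for all but a vanishing fraction of the values of $\log N$ in $[0,2\log n]$.

### 2.3. Limits to Forecasting

We now show that the horizon in setting (A) is exact, and that several features of the results above are necessary. All the examples have $Y\in\{-1,1\}$. By *pure noise* we mean that $X$ is uniform on $[0,1]^d$ and $\mu=0$.

**Definition 1.** A gain of $\varepsilon_n$ is *hidden* for a sequence of function classes if there are priors on regression functions $\mu$ in these classes, with $\int\mu^2\ge\varepsilon_n$, such that the following holds. With uniform features, the mixture law of $n$ examples has total variation distance $o(1)$ from their law under pure noise.

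For the forest $f=0$, the function $g=\mu$ gains $\int\mu^2$. Thus, if a gain of $\varepsilon_n$ is hidden, any uniformly valid upper confidence bound of level $1-\alpha$ must be at least $\varepsilon_n$ with probability at least $1-\alpha-o(1)$ under pure noise, where there is nothing to gain.

**Theorem 3.**

*(a) Let $N\ge n$. Any gain $\varepsilon_n\in(0,1]$ with $\varepsilon_n^3=o(N\log(n)^{d-1}/n^2)$ is hidden for trees with $N$ leaves.*

*(b) Let $d\ge2$ and $\beta>1$. A gain of $1/2$ is hidden for trees with $n^\beta$ leaves that may split along arbitrary hyperplanes.*

In setting (A), part (a) shows that the rate (6) is optimal up to the factor $\log(e/\delta)^{d-1}$. When $\delta\to\infty$, we may take $\varepsilon_n=1$, so that even a perfect predictor is hidden. Part (b) shows that the long horizon depends on the splits being axis-aligned.

Let $\mathcal R_{\rm tree}(N)$ be the infimum of $R(g)$ over single axis-aligned trees with at most $N$ leaves.

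**Theorem 4.**

*(a) Let $d\ge2$ and $\beta>1$, and let the features be uniform. There is an $\eta>0$ such that, for every estimator $\widehat{\mathcal R}$, some sequence of regression functions gives*
$$\mathbb P\left[\mathcal R_{\rm tree}(n^{\beta+\eta})-\eta\le\widehat{\mathcal R}\le\mathcal R_{\rm tree}(n^{\beta-\eta})+\eta\right]\le\tfrac12+o(1).$$

*(b) In setting (A), let $a<1<b$, $a+b=2$ and $N/n^{3/2}\to\infty$. There are two priors on the distribution of $(X,Y)$ whose mixture laws have total variation distance $o(1)$, and whose available gains (1) at $f=0$ equal $a/2$ and $a^2/(2b)$.*

By part (a), the error of an ensemble can be forecast much further than the error of a single tree. By part (b), the factor $b/a$ in Theorem 1 cannot be improved in general, and Theorem 2 fails for an unknown density.

## 3. Theoretical Development

The set of all trees is highly nonlinear. Nevertheless, all trees with $N$ leaves lie close to one linear space whose dimension is only slightly larger than $N$. We prove this in Section 3.1. In Section 3.2, we use it to replace the supremum in (1) by a quadratic functional.

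In setting (A), the extra factor in the dimension counts the shapes that a dyadic box of given volume can have. The same count underlies the $\log(n)^{d-1}$ potential nearest neighbors of Lin and Jeon [15], which motivate the analysis in [18].

### 3.1. Regression Trees and Dyadic Boxes

We first consider Lebesgue measure. In one dimension, let $E_l$ average a function over dyadic intervals of length $2^{-l}$. Put $D_0=E_0$ and $D_l=E_l-E_{l-1}$. For $\ell\in\{0,1,\dots\}^d$, let
$$D_\ell=D_{\ell_1}\otimes\dots\otimes D_{\ell_d},\qquad|\ell|=\ell_1+\dots+\ell_d .$$
These are mutually orthogonal projections that sum to the identity. In setting (A), $\Pi=\sum_{|\ell|\le m}D_\ell$.

Each function $D_\ell g$ is a tree with $2^{|\ell|}$ leaves. Hence $\dim V$, and the number of leaves needed to write any member of $V$ as a sum of trees, are at most
$$\sum_{|\ell|\le m}2^{|\ell|}\le2M(m+1)^{d-1}. \tag{8}$$

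In setting (B), the basic boxes form $(m+2)^d$ partitions. Each has at most $M$ members of probability at least $1/M$, and the indicator of a box is a tree with at most $2d+1$ leaves. Under the conditions of Theorem 1, $m\le C\log n$. Thus, in both settings, $\dim V$ and the number of leaves needed are at most $CNL_n/t$.

We use one elementary fact. If $I$ is an interval and $l\ge1$, then $D_l1_I$ is bounded by $1/2$ and is supported on at most two intervals of length $2^{1-l}$. Since $E_l$ is an $L^1$ contraction, it follows that
$$\|D_l1_I\|_1\le2\min\{|I|,2^{-l}\}\quad\text{for all }l\ge0 . \tag{9}$$

**Lemma 5.** *Under the conditions of Theorem 1, every $g\in\mathcal F_N$ has an approximation $\tilde g$ with $|\tilde g|\le1$ and*
$$\|g-\tilde g\|_1+\|\tilde g-\Pi\tilde g\|_1\le\tau:=Ct\log(e/t)^{d-1}.$$

*Proof.* By averaging, it suffices to treat a single tree.

In setting (A), obtain $\tilde g$ by setting $g$ to zero on the leaves of volume less than $1/M$. This changes $g$ by at most $N/M\le t$ in $L^1$.

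Consider a remaining leaf $B$, with side lengths $w_j$ and volume $v$. Put $k_j=\lfloor\log_2(1/w_j)\rfloor$ and $u=m-|k|$, so that $0\le u\le d+\log_2(Mv)$. For a multi-index $\ell$, let
$$s_+=\sum_j(\ell_j-k_j)_+,\qquad s_-=\sum_j(k_j-\ell_j)_+ .$$
By (9), $\|D_\ell1_B\|_1\le2^{d-|k|-s_+}$. The condition $|\ell|>m$ is equivalent to $s_+>u+s_-$. At most $(s_++1)^{d-1}(s_-+1)^{d-1}$ multi-indices have given values of $s_+$ and $s_-$. Therefore
$$
\begin{aligned}
\|1_B-\Pi1_B\|_1&\le2^{d-|k|}\sum_{s_-\ge0}(s_-+1)^{d-1}\sum_{s_+>u+s_-}(s_++1)^{d-1}2^{-s_+}\\
&\le C\,2^{-|k|-u}(u+1)^{d-1}\;\le\;\frac CM\log(eMv)^{d-1}.
\end{aligned}
$$
Now $\log(eMv)\le\log(eM/N)+\log_+(Nv)$. The volumes of the leaves sum to one, so the sum of $\log_+(Nv)^{d-1}$ over the leaves is at most $CN$. Adding the bounds for all leaves gives
$$\|\tilde g-\Pi\tilde g\|_1\le C\,(N/M)\log(eM/N)^{d-1}\le Ct\log(e/t)^{d-1}.$$

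In setting (B), an interval contains every piece that it meets, except possibly two gaps. A run of consecutive pieces is a disjoint union of at most $2m+4$ dyadic blocks. Thus each leaf contains a disjoint union of at most $(2m+4)^d$ basic boxes that misses at most $2d/M$ of its probability. Keep those boxes whose probability is at least $1/M$. Let $\tilde g$ equal $g$ on them and zero elsewhere. Then $\tilde g\in V$, and
$$\|g-\tilde g\|_1\le N\{2d+(2m+4)^d\}/M\le Ct. \qquad\square$$

Sums of trees may have large leaf values that cancel. For them we control the support of the approximation error.

**Lemma 6.** *Let $\Pi=\sum_{|\ell|\le m}D_\ell$, and let $g$ be a linear combination of $N$ box indicators. Then $g-\Pi g$ vanishes outside a set of volume at most $CN(m+1)^{d-1}2^{-m}$.*

*Proof.* For a box $B$, the support of $D_\ell1_B$ has volume at most $4^d2^{-|\ell|}$. Sum this bound over $|\ell|>m$ and over the $N$ boxes. $\square$

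### 3.2. Random Forests and Quadratic Functionals

Put $\rho=(\mu-f)p$ and $\Gamma=\|\Pi\rho\|_2^2$. For any square-integrable $h$,
$$R(f)-R(f+h)=2\langle\rho,h\rangle-\mathbb E\,h(X)^2 . \tag{10}$$

**Lemma 7.** *For any finite-dimensional subspace $V\subset L^2(\nu)$, the statistic (2) satisfies*
$$\mathbb E\,\widehat\Gamma=\Gamma,\qquad\operatorname{Var}\widehat\Gamma\le64b^2\left(\frac1n+\frac{\dim V}{n^2}\right).$$

*Proof.* The mean of $K(X_1,X_2)r_1r_2$ is $\langle\rho,\Pi\rho\rangle=\Gamma$. Its conditional mean given the first example is $r_1\,\Pi\rho(X_1)$. This has second moment $\zeta_1\le4b\Gamma\le16b^2$. The second moment of the full term is
$$\zeta_2\le16b^2\iint K^2\,d\nu\,d\nu=16b^2\dim V .$$
Hoeffding's formula [7] bounds the variance by $4\zeta_1/n+2\zeta_2/\{n(n-1)\}$. $\square$

*Proof of Theorem 1.* Since $N\ge n$ and $\dim V\le CNL_n/t$, Lemma 7 and Chebyshev's inequality give
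$$|\widehat\Gamma-\Gamma|\le C\sqrt{NL_n/(\alpha tn^2)}$$
with probability at least $1-\alpha$. It is therefore enough to prove the three claims with $\Gamma$ in place of $\widehat\Gamma$.

Take $g\in\mathcal F_N$. Put $h=g-f$ and $\tilde h=\tilde g-\tilde f$, using Lemma 5. Both functions are bounded by $2$, and $|\rho|\le2b$. Hence
$$\langle\rho,h\rangle\le\langle\rho,\Pi\tilde h\rangle+4b\tau\le\sqrt\Gamma\,\|\tilde h\|_2+4b\tau,\qquad a\|\tilde h\|_2^2\le\mathbb E\,h(X)^2+8\tau .$$
For $0<\lambda\le1$, we have $2\sqrt\Gamma\|\tilde h\|_2\le\Gamma/(\lambda a)+\lambda a\|\tilde h\|_2^2$. Substitution in (10) yields
$$R(f)-R(g)\le\frac\Gamma{\lambda a}-(1-\lambda)\,\mathbb E\,h(X)^2+16b\tau .$$
The choice $\lambda=1$ gives (3), and $\lambda=1/2$ gives (4).

For (5), take $N'=\lceil NL_n/t^2\rceil$ new examples $(X_i',Y_i')$ and set
$$\hat h(x)=\frac1{bN'}\sum_{i=1}^{N'}K(x,X_i')\{Y_i'-f(X_i')\}. \tag{11}$$
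This function belongs to $V$, so it is a sum of trees of the stated size. Its mean is $\Pi\rho/b$. Since $\int K(x,x)\,d\nu=\dim V$,
$$\mathbb E\|\hat h\|_2^2\le b^{-2}\{\Gamma+4b\dim V/N'\}.$$
By (10) and $p\le b$, the expected gain is at least $\Gamma/b-4\dim V/N'\ge\Gamma/b-Ct$. $\square$

*Proof of Theorem 2.* In this proof, constants may also depend on $\eta$. Let $V$ be the dyadic space of setting (A), at a resolution $M=2^m\le n^2$ to be chosen. Norms and the projection $\Pi$ refer to Lebesgue measure. Put $R_V=\min_{g\in V}R(g)$.

We first construct a function in $V$ whose residual is nearly orthogonal to $V$ and whose supremum is controlled. Starting from $g_0=0$, let
$$\rho_j=(\mu-g_j)p,\qquad g_{j+1}=g_j+\Pi\rho_j/b .$$
Then $\Pi\rho_{j+1}=(I-\Pi p\Pi/b)\,\Pi\rho_j$, where $p$ acts by multiplication. On $V$, this operator has norm at most $1-a/b$. Hence
$$\|\Pi\rho_j\|_2^2\le b(1-a/b)^{2j}.$$
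Fix $j$ such that the right side is at most $a\eta/4$. The norm of $\Pi$ on $L^\infty$ is at most $2^d(m+1)^d$, so induction gives $\|\rho_j\|_\infty\le C\log(n)^{dj}$.

Let $g$ be any sum of trees with $N$ leaves, and put $h=g-g_j$. Then $h-\Pi h=g-\Pi g$ is supported on the set $S$ of Lemma 6. Splitting $h$ into its two orthogonal components and completing the square in each, we obtain
$$R(g_j)-R(g)\le2\langle\rho_j,h\rangle-a\|h\|_2^2\le\frac{\|\Pi\rho_j\|_2^2+\|\rho_j\|_\infty^2\,|S|}a .$$
Put $k=2dj+2d$, and let $M$ be the smallest power of two that is at least $N\log(n)^{2dj+d}$. For large $n$, we have $M\le n^2$ throughout the stated range of $N$. The last display is then at most $\eta/4+O(1/\log n)$.

By (8), both $\dim V$ and the number of leaves needed for a member of $V$ are $O(N\log(n)^{k-1})$. Thus, for large $n$,
$$\mathcal R_{\rm sum}\big(N\log(n)^k\big)\le R_V\le\mathcal R_{\rm sum}(N)+\eta/2 .$$

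It remains to estimate $R_V$. Form (2) with $f=0$, now using the kernel of the projection onto $V$ in $L^2(p\,dx)$. This kernel is available because $p$ is known. Then
$$\widehat{\mathcal R}(N)=\frac1n\sum_iY_i^2-\widehat\Gamma$$
is unbiased for $R_V$. By Lemma 7 with $d\nu=p\,dx$, its variance is $O(1/n+\dim V/n^2)$.

Only $O(\log n)$ resolutions occur. The bounds (8) on their dimensions grow geometrically, up to $O(n^2/\log n)$. The variances therefore sum to $o(1)$, and $|\widehat{\mathcal R}(N)-R_V|\le\eta/2$ for all $N$ with probability tending to one. This proves (7).

Finally, use the same kernel in (11), with $f=0$, $b=1$ and $N'=\lceil N\log(n)^k\rceil$. The expected risk of the resulting sum of trees lies between $R_V$ and $R_V+\dim V/N'=R_V+O(1/\log n)$. $\square$

## 4. Least Favorable Distributions

With uniform features, the likelihood ratio of $\mu$ to pure noise is $\prod_i\{1+Y_i\mu(X_i)\}$. For a prior on $\mu$, the second moment of the mixture likelihood ratio is therefore
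$$\mathbb E\,(1+\langle\mu,\mu'\rangle)^n\le\mathbb E\,e^{n\langle\mu,\mu'\rangle}, \tag{12}$$
where $\mu$ and $\mu'$ are independent draws. If the right side is $1+o(1)$, the total variation distance tends to zero.

Below, *dividing the cube into $J$ slabs* means cutting the first coordinate into $J$ equal intervals. We write $\psi=1_{[0,1/2)}-1_{[1/2,1)}$.

### 4.1. Axis-Aligned Trees

*Proof of Theorem 3(a).* Round $\varepsilon_n$ up to a power of two, denoted by $\epsilon$. Let $Q$ be the largest power of two with $(2d+2^d)Q\le N$, and put $M=Q/\epsilon$. Let $J$ be the largest power of two that is at most $\sqrt n$. Our assumption says that
$$z:=\epsilon^3n^2/Q=o(\log(n)^{d-1}).$$
Since $Q\ge n/C$, we have $J\le Q$, $z\le J$ and $n\le M$ for large $n$.

Divide the cube into $J$ slabs, and construct $\mu$ independently in each, as follows.

1. Choose $\ell$ uniformly among the multi-indices with $2^{|\ell|}=M/J$. The number $H$ of choices is at least $\log(n)^{d-1}/C$.
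2. Cut the slab into $2^{\ell_j}$ equal parts along each coordinate $j$.
3. Arrange the resulting cells in fixed groups of size $1/\epsilon$, and select one cell uniformly from each group.
4. On each selected cell, let $\mu$ be an independent random sign times the function $\psi^{\otimes d}$, with its domain rescaled to that cell. Set $\mu=0$ elsewhere.

There are $Q$ selected cells, so $\int\mu^2=\epsilon$. After the slabs are formed, these cells can be isolated with at most $2dQ$ splits, taking the coordinates in turn. Each needs $2^d-1$ further splits. Thus $\mu$ is a tree with at most $N$ leaves.

If $\mu$ and $\mu'$ use different shapes in a slab, their restrictions to it are orthogonal. If they use the same shape, each group independently contributes $\pm1/M$ to $\langle\mu,\mu'\rangle$ with probability $\epsilon/2$ each, and zero otherwise. The exponential moment for one group is
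$$1+\epsilon\{\cosh(n/M)-1\}\le\exp(\epsilon n^2/M^2).$$
A slab has $Q/J$ groups, and $\epsilon n^2Q/M^2=z$. Hence
$$\mathbb E\,e^{n\langle\mu,\mu'\rangle}\le\left(1+\frac{e^{z/J}-1}H\right)^J\le e^{2z/H}\to1. \qquad\square$$

### 4.2. Oblique Trees

A dyadic box of given volume has only polylogarithmically many shapes. A thin oblique strip has polynomially many distinguishable directions. We let these directions follow a heavy-tailed random walk, so that two independent trees rarely share a strip.

*Proof of Theorem 3(b).* It suffices to use the first two coordinates. Put $J=\lfloor(n^\beta-1)/3\rfloor$, and rescale these coordinates to $(u,v)\in[0,2J]\times[0,1]$. Choose $\gamma\in(0,1)$ with $\beta(2-\gamma)>2$.

Let $\xi_1,\xi_2,\dots$ be independent positive integers with $\mathbb P[\xi_i=j]=c_0j^{-2-\gamma}$ for $j\ge2$. Take $c_0>0$ small enough that $\mathbb E\,\xi_i\le3/2$, which also gives $\mathbb P[\xi_i=1]\ge1/2$. Put $S_i=\xi_1+\dots+\xi_i$. With independent random signs $\sigma_i$, define
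$$\mu(u,v)=\sum_{i=1}^J\sigma_i\,\psi\big(u-(1-v)i-vS_i\big).$$
The summands are supported on disjoint strips of area one. We condition on the event $\mathcal A=\{S_J+1\le2J\}$, whose probability tends to one. On this event the strips fill half the domain, so $\mu$ has mean square $1/2$. It is an oblique tree with at most $3J+1$ leaves.

We claim that two distinct strips carry orthogonal functions. Let $\chi(w)=\int\psi(u)\psi(u+w)\,du$. This function is even, vanishes for $|w|\ge1$, and has integral zero. Its integral between any two integers is therefore zero. If the lower endpoints of two strips differ by the integer $q_0$, and their upper endpoints by the integer $q_1$, the integral of the product of their functions is
$$\int_0^1\chi\big((1-v)q_0+vq_1\big)\,dv=1\{q_0=q_1=0\}.$$
This proves the claim.

Consequently $\langle\mu,\mu'\rangle=(2J)^{-1}\sum_i\sigma_i\sigma_i'\,1\{S_i=S_i'\}$. Averaging over the signs bounds (12) by
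$$\mathbb P[\mathcal A]^{-2}\,\mathbb E\,(1+\theta)^\Lambda,\qquad\Lambda=\sum_{i=1}^J1\{S_i=S_i'\},\qquad\theta=e^{n^2/(8J^2)}-1 ,$$
where the two walks are now unconditioned.

Let $\phi$ be the characteristic function of $\xi_1$. For $0<|w|\le\pi$,
$$1-|\phi(w)|^2\ge\frac12\sum_{1\le j\le\pi/|w|}\mathbb P[\xi_1=j+1]\,(1-\cos wj)\ge c\,|w|^{1+\gamma},$$
for a constant $c>0$ depending on $\gamma$ and $c_0$. Fourier inversion gives
$$\mathbb P[S_i=S_i']=\frac1{2\pi}\int_{-\pi}^\pi|\phi(w)|^{2i}\,dw=O(i^{-1/(1+\gamma)}),$$
and so $\mathbb E\Lambda=O(J^\gamma)$.

As in Khas'minskii's lemma [10], the Markov property gives $\mathbb E\binom\Lambda j\le(\mathbb E\Lambda)^j$ for every $j$. Since $\theta\,\mathbb E\Lambda=O(n^2J^{\gamma-2})\to0$,
$$\mathbb E\,(1+\theta)^\Lambda\le\sum_{j\ge0}(\theta\,\mathbb E\Lambda)^j\to1. \qquad\square$$

### 4.3. Single Trees

A sum of trees can fit horizontal and vertical structure in the same region. A single tree of comparable size must choose between them, and the value of that choice is not a quadratic functional.

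*Proof of Theorem 4(a).* Put $\gamma=(1+\beta)/2$ and $J=\lceil n^\gamma\rceil$. Let $k$ be an even integer with $k\sim n^{4(\beta-\gamma)/5}$. Divide the cube into $J$ slabs, and let $A(x_1)$ take a value $A_j\in[0,1/2]$ on slab $j$. Define
$$\mu(x)=A(x_1)(-1)^{\lfloor Jkx_1\rfloor}+\tfrac14(-1)^{\lfloor kx_2\rfloor},\qquad G=\frac1J\sum_{j=1}^J\max\{A_j^2,\tfrac1{16}\}.$$
We first show that, uniformly in the $A_j$,
$$\mathcal R_{\rm tree}(N)=1-G+o(1)\quad\text{for }Jk\le N\le Jk^{3/2}. \tag{13}$$

The best tree on a given partition has risk $1-\sum_B|B|\,\bar\mu_B^2$, where $\bar\mu_B$ is the mean of $\mu$ on the leaf $B$. Cutting each slab into $k$ parts, along the coordinate with the larger amplitude, gives risk $1-G$.

For the reverse bound, note that the integrals of the two terms of $\mu$ over any interval are bounded by $1/(Jk)$ and $1/k$, respectively. Put $H=k^{1/8}$, and consider three kinds of leaves.

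- If the first side of $B$ has length at least $H/(Jk)$, then $\bar\mu_B^2\le1/16+O(1/H)$.
- If its second side has length at least $H/k$, then $\bar\mu_B^2$ is at most the mean of $A^2$ on $B$, plus $O(1/H)$.
- The remaining leaves have total volume at most $NH^2/(Jk^2)\le k^{-1/4}$.

Thus $\sum_B|B|\,\bar\mu_B^2\le G+o(1)$, which proves (13).

Choose an integer $q$ with $(q+1)(\gamma-1)>\gamma$. The function $F(u)=\max\{u^2,1/16\}$ is not a polynomial on $[0,1/2]$, so one of its divided differences of order $q+1$ is nonzero. Normalizing the positive and negative coefficients of this divided difference gives two probability measures $\pi_0$ and $\pi_1$. They have the same first $q$ moments, while
$$\Delta:=\left|\int F\,d\pi_0-\int F\,d\pi_1\right|>0 .$$

Draw the $A_j$ independently from $\pi_0$, or independently from $\pi_1$. Given the features, the likelihood of the labels in a slab with at most $q$ examples is a polynomial in $A_j$ of degree at most $q$. Its mean is the same under both priors. The probability that some slab has more than $q$ examples is at most $J(n/J)^{q+1}\to0$. The two mixture laws therefore have total variation distance $o(1)$.

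Under prior $i$, the quantity $G$ converges in probability to $\int F\,d\pi_i$. Take $\eta<\min\{(\beta-\gamma)/5,\Delta/4\}$. By (13), with probability tending to one, the interval in the theorem lies in one of two fixed disjoint sets, according to the prior. The two average coverage probabilities thus sum to at most $1+o(1)$. $\square$

### 4.4. Unknown Densities

*Proof of Theorem 4(b).* Divide the cube into $J=\lfloor N/2\rfloor$ slabs and halve each slab. Independently in each slab, assign the densities $a$ and $b$ to the two halves in random order, and draw a random sign $\sigma$. Since $a+b=2$, every slab has probability $1/J$.

Under the first prior, put $\mu=\sigma$ on the half with density $a$. Under the second, put $\mu=\sigma a/b$ on the half with density $b$. In both cases, put $\mu=0$ on the other half. Then $\mu\in\mathcal F_N$, and the available gain at $f=0$ is $\mathbb E\mu(X)^2$. This equals $a/2$ under the first prior and $a^2/(2b)$ under the second.

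An example has density $p(x)\{1+y\mu(x)\}/2$. The function $p$ has the same law under both priors, and terms that are linear in $\mu$ average to zero. The prior mean of $p(x)\mu(x)p(x')\mu(x')$ is $a^2/2$ if $x$ and $x'$ lie in the same half-slab, and zero otherwise. This also holds under both priors.

Hence the two mixture laws agree on the event that every slab contains at most two examples. The complement has probability at most $n^3/J^2\to0$. $\square$

## 5. Conclusion

In fixed dimension, with bounded labels and a feature density with known positive bounds, $n$ held-out examples bound the gain available to every axis-aligned forest trained on $o(n^2/\log(n)^{d-1})$ examples. They also bound how far the predictions of any such forest can move, in mean square, without becoming less accurate. No smoothness of the regression function is needed, and the horizon is exact.

Our constants grow quickly with $d$, so the results say little about high-dimensional problems. For $d\ge2$, a logarithmic gap remains between the rate (6) and its lower bound. It also remains open how far one can forecast the error that Breiman's greedy algorithm actually attains.

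## References

[1] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 2020.

[2] G. Blanc, N. Gupta, J. Lange and L.-Y. Tan. Estimating decision tree learnability with polylogarithmic sample complexity. *NeurIPS*, 2020.

[3] L. Breiman. Random forests. *Machine Learning*, 45, 2001.

[4] I. Diakonikolas, D. M. Kane and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024.

[5] I. Diakonikolas, D. M. Kane and J. Peebles. Testing identity of multidimensional histograms. *COLT*, 2019.

[6] D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

[8] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

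[9] M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *Journal of Computer and System Sciences*, 61, 2000.

[10] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[12] B. Laurent. Efficient estimation of integral functionals of a density. *Annals of Statistics*, 24, 1996.

[13] Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

[14] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[15] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101, 2006.

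[16] L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research*, 17, 2016.

[17] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 2006.

[18] S. Wager. Asymptotic theory for random forests. arXiv:1405.0352, 2014.

[19] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113, 2018.
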